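# Continuous-time q-learning for Markov regime-switching systems with hidden regimes under Tsallis entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper extends the martingale characterization of Zhang, Li, Xiong and Zhang to regime-switching systems whose regime is partly or wholly hidden. The candidate value function and q-function may depend on the observed history through any memory. No filter is assumed known, no differentiability is required, and optimality holds among all history-dependent policies. We also prove that candidates satisfying the martingale condition exist when the action set is compact and the hidden regime acts through the drift of an observed signal. The terminal condition can then be met to any accuracy. Under smoothness and structural conditions it is met exactly. These conditions cover portfolio selection with any number of hidden regimes, although the HJB equation is degenerate. An example shows that exact existence fails in general.

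## 1. Introduction

Wang, Zariphopoulou and Zhou [2] formulated continuous-time reinforcement learning (RL) as entropy-regularized relaxed control. Jia and Zhou [3] introduced the q-function and characterized it, together with the value function, by a martingale condition that does not involve the model coefficients. Their erratum restates the theory for actions sampled on a time grid, and Jia, Ouyang and Zhang [4] estimated the sampling error.

Bo, Huang, Yu and Zhang [5] developed q-learning under Tsallis entropy, where optimal policies may have compact support. Zhang, Li, Xiong and Zhang [1] treated Markov regime-switching systems. Their main result, [1, Theorem 3.5], identifies a $C^{1,2}$ value function and a continuous q-function by a martingale condition, and certifies optimality when the policy is the Tsallis maximizer of the q-function. Hu, Li, Li and Zeng [6] gave a grid-sampled version under Shannon entropy. For diffusions with elliptic, uncontrolled volatility, Asero, Bandini, Cosso and Perelli [7] removed the differentiability assumption and allowed measurable rewards. These characterizations all assume that the full Markov state is observed.

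In applications the regime is usually hidden. Wu and Li [8] and Gao, Lv and He [9] studied particular portfolio and dividend problems by passing to the filter. A general theorem cannot be obtained by applying [1] to the filtered state, for two reasons. First, the filter depends on the unknown model, so the learner cannot compute it. Second, the filtered state is a degenerate diffusion whose volatility may be controlled. Its value function need not be smooth, and [7] does not apply.

This paper addresses both difficulties.

1. **Characterization (Theorem 3.5).** Under the standing assumption of [1], the martingale characterization holds when the agent sees an arbitrary function of the regime, possibly a constant one. It needs only one initial law and no derivatives of the candidates. An error $\varepsilon$ in the terminal condition costs at most $2\varepsilon$ in performance.
2. **Existence (Theorem 4.6).** Suppose that actions are compact and that the hidden component enters only through the drift of an observed signal. Then there are finite-memory candidates that satisfy the martingale condition exactly and the terminal condition to any accuracy. Under Assumption 4.5, an exact optimal pair exists and is unique. In [1], such a pair is assumed to be given.
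3. **Limits (Proposition 5.1).** An exact pair may fail to exist, even when the state has constant, nondegenerate volatility.

Several tools come from earlier work. Martingale optimality under partial observation goes back to Davis and Varaiya [10], and learned substitutes for the filter were studied in discrete time in [11]. Semiconvexity estimates and auxiliary noise are from Krylov [12]; Frey, Gabih and Wunderlich [13] regularized a filter in this way. Lemma 4.3 follows the perturbation method of Caffarelli [14] and Wang [15]. First-order regularity in the noise directions was obtained in [16, 17], whereas we need a second-order expansion.

Section 2 sets up the problem. Section 3 proves the characterization, and Section 4 proves existence. Section 5 contains applications and the counterexample. Section 6 concludes.

## 2. Problem Formulation and Preliminaries

### 2.1. Exploratory formulation under partial observation

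Fix $T>0$, $\beta\ge0$, $\gamma>0$ and $p\ge1$. The action set $\mathcal A$ is a closed subset of a Euclidean space with positive Lebesgue measure. Let $W$ be a Brownian motion and $\alpha$ a finite Markov chain with a given initial law. Let $B$ be a sequence of Brownian motions available to the agent for randomization. All these processes are independent. The state satisfies
$$dX_t=b(t,X_t,\alpha_t,a_t)\,dt+\sigma(t,X_t,\alpha_t,a_t)\,dW_t,\qquad X_0=x_0.$$

**Assumption 2.1.** The coefficients $b,\sigma$ and the rewards $r(t,x,i,a)$, $h(x,i)$ are continuous. Both $b$ and $\sigma$ are Lipschitz and of linear growth in $x$, uniformly in the other variables. The rewards have polynomial growth in $(x,a)$.

Let $\varphi$ be any function of the regime. The observed history is
$$H_t=\big((X_s,\varphi(\alpha_s),B_s)_{s\le t},\ (a_s)_{s<t}\big).$$
Thus $\varphi(i)=i$ gives an observed regime, and constant $\varphi$ gives a hidden one. A *functional* is a Borel function of $(t,H_t)$ and possibly an action. We suppress the argument $H_t$.

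The Tsallis entropy of a density $\nu$ on $\mathcal A$ is $S(\nu)=\int l_p(\nu)\nu\,da$, where $l_p(z)=(1-z^{p-1})/(p-1)$ for $p>1$ and $l_1(z)=-\log z$.

**Definition 2.2.** An *admissible policy* is a functional $\pi_t(a)$ that is a probability density in $a$ and satisfies
$$\int_{\mathcal A}|a|^n\pi_t(a)\,da\le C_n\Big(1+\sup_{s\le t}|X_s|\Big)^{C_n},\qquad n\ge1,\tag{2.1}$$
with a bound of the same form for $|S(\pi_t)|$. It is *positive* if $\pi_t(a)>0$ for almost every $a$, at every time and history.

An *experiment* consists of a grid $0=t_0<\dots<t_n=T$ and an admissible policy $\nu$. At time $t_j$ an action is drawn from $\nu_{t_j}$, using a fresh uniform variable, and held until $t_{j+1}$. Write $\lfloor s\rfloor$ for the last grid point not exceeding $s$. Set $\mathcal G_t=\sigma(H_t,a_t)$ for $t<T$ and $\mathcal G_T=\sigma(H_T)$.

A family of experiments is *bounded* if the constants in (2.1) can be chosen common to the family. This is automatic for compact $\mathcal A$. On a bounded family, all moments of $\sup_t|X_t|$ and of $a_t$ are bounded, and $\mathbb E|X_s-X_t|^2\le C|s-t|$.

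Put $r_s=r(s,X_s,\alpha_s,a_s)$ and $h_T=h(X_T,\alpha_T)$. The payoff from a grid point $t$ is
$$\mathcal R_t=\int_t^Te^{-\beta(s-t)}\big[r_s+\gamma S(\nu_{\lfloor s\rfloor})\big]ds+e^{-\beta(T-t)}h_T.$$
A *refining sequence at $t$* is a bounded sequence of experiments that have $t$ as a grid point and whose mesh on $[t,T]$ tends to zero. It *continues* a given experiment if all its terms agree with that experiment before $t$. The optimal exploratory value is
$$V=\sup\ \limsup\ \mathbb E\,\mathcal R_0,$$
where the supremum is over refining sequences at $0$. Competing policies may therefore depend on both the history and the grid.

### 2.2. The Tsallis maximizer

For a function $g$ on $\mathcal A$, define
$$\Pi_p(g)=\begin{cases}\big(\frac{p-1}{p\gamma}\big)^{1/(p-1)}(g+\psi)_+^{1/(p-1)},&p>1,\\[2pt] \exp\big((g+\psi)/\gamma\big),&p=1,\end{cases}$$
whenever a constant $\psi$ makes this a probability density. The next lemma is essentially known [1, 5].

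**Lemma 2.3.** *The density $\Pi_p(g)$ maximizes $\int g\nu\,da+\gamma S(\nu)$, whenever the quantities compared are finite. If $\mathcal A$ is compact and $g$ is bounded, then $\Pi_p(g)$ exists and is bounded in terms of $\sup|g|$. In that case the maximum $\Phi(g)$ is convex and nondecreasing in $g$, and $\Phi(g+c)=\Phi(g)+c$ for constants $c$.*

*Proof.* Put $\psi'=\psi-\gamma/(p-1)$ if $p>1$, and $\psi'=\psi+\gamma$ if $p=1$. The number $\Pi_p(g)(a)$ maximizes the concave function $z\mapsto(g(a)+\psi')z+\gamma z\,l_p(z)$ on $[0,\infty)$. Integration gives the first claim.

For bounded $g$ and compact $\mathcal A$, the intermediate value theorem provides $\psi$. The infimum of $\Pi_p(g)$ is at most $1/|\mathcal A|$. The oscillation of $\Pi_p(g)^{p-1}$, or of $\log\Pi_1(g)$, is at most $2\sup|g|/\gamma$. This gives the bound. The properties of $\Phi$ follow from its definition. ∎

In particular, $\Phi$ is $1$-Lipschitz for the supremum norm.

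## 3. q-function with Hidden Regimes and Martingale Characterization

Without a Markov state, the q-function cannot be defined through a Hamiltonian. We use its other description in [1, 3], as the derivative of the Q-function.

**Definition 3.1.** A functional $J$ is the *value function* of an admissible policy $\pi$ if, for every experiment and every $t\le T$,
$$\mathbb E\big|\mathbb E[\mathcal R_t\mid H_t]-J_t\big|\to0$$
along each refining sequence at $t$ that continues the experiment with $\pi$. Set
$$Q_{t,\delta}=\mathbb E\Big[\int_t^{t+\delta}e^{-\beta(s-t)}r_s\,ds+e^{-\beta\delta}J_{t+\delta}\,\Big|\,\mathcal G_t\Big].$$
A functional $q$ is the *q-function* of $\pi$ if $(Q_{t,\delta}-J_t)/\delta\to q_t(a_t)$ in $L^1$ as $\delta\downarrow0$, for every experiment and every $t<T$.

This determines $J_t$ almost surely. Continuing at $t$ with a positive policy shows that it also determines $q_t(a)$ for almost every $a$.

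**Definition 3.2.** A pair of functionals $(\hat J,\hat q)$ is *regular* if the following hold on every bounded family.

- **(R1)** $\mathbb E|\hat J_t|$ and $\mathbb E|\hat q_t(a_t)|$ are uniformly bounded. In each experiment, $t\mapsto\hat J_t$ is $L^1$-continuous on $[0,T]$.
- **(R2)** For each $T'<T$, we have $\mathbb E|\hat q_s(a_u)-\hat q_t(a_u)|\to0$ as $|s-t|\to0$, uniformly over the family and over $s,t,u\le T'$.

For example, let $Z$ be any finite-dimensional functional that has bounded moments and is continuous in probability, uniformly on bounded families. By uniform integrability, continuous functions of $(t,X_t,\varphi(\alpha_t),Z_t,a)$ with polynomial growth give regular pairs. The memory $Z$ may be a filter with wrong parameters, or may be unrelated to any filter.

For a regular pair, put
$$M_t=e^{-\beta t}\hat J_t+\int_0^te^{-\beta s}\big[r_s-\hat q_s(a_s)\big]ds.$$
The *martingale condition* and the *terminal condition* are
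$$\mathbb E[M_t-M_s\mid\mathcal G_s]=0,\qquad 0\le s\le t\le T,\tag{M}$$
$$\hat J_T=\mathbb E[h_T\mid H_T].\tag{T}$$
If the rewards are observable, these say that $M$ is a $(\mathcal G_t)$-martingale and that $\hat J_T=h_T$. The *terminal error* is
$$\mathsf e(\hat J)=\sup\mathbb E\big|\hat J_T-\mathbb E[h_T\mid H_T]\big|,$$
where the supremum is over all experiments.

**Proposition 3.3.** *If a regular pair satisfies (M) under a positive policy $\pi'$ on some grid, then it satisfies (M) under every admissible policy $\nu$ on that grid. The same is true of (T).*

*Proof.* Realize both experiments on the space of the noises $(W,\alpha,B)$ and the action sequence. On the $\sigma$-field generated by the noises and $a_{t_0},\dots,a_{t_j}$, the law under $\nu$ has density
$$\prod_{l\le j}\nu_{t_l}(a_{t_l})\big/\pi'_{t_l}(a_{t_l})$$
with respect to the law under $\pi'$.

Let $t_j\le s<t\le t_{j+1}$. The increment $M_t-M_s$ is measurable for this $\sigma$-field. The density is $\mathcal G_s$-measurable, since both policies use only the observed history. By Bayes' formula, the conditional expectation in (M) is the same under both laws. The tower property extends (M) across grid intervals. For (T), the full density is $\sigma(H_T)$-measurable, and the same argument applies. ∎

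**Proposition 3.4.** *Let a regular pair satisfy (M) in every experiment. In an experiment with policy $\nu$, put*
$$D_t=-\int_{\mathcal A}\hat q_t(a)\nu_t(a)\,da-\gamma S(\nu_t).$$
*Along every refining sequence at $t$,*
$$\limsup\ \mathbb E\Big|\,\mathbb E\Big[\mathcal R_t+\int_t^Te^{-\beta(s-t)}D_{\lfloor s\rfloor}\,ds\,\Big|\,H_t\Big]-\hat J_t\Big|\le\mathsf e(\hat J).\tag{3.1}$$

*Proof.* By the definitions,
$$e^{-\beta t}(\mathcal R_t-\hat J_t)=M_T-M_t+e^{-\beta T}(h_T-\hat J_T)+\int_t^Te^{-\beta s}\big[\hat q_s(a_s)+\gamma S(\nu_{\lfloor s\rfloor})\big]ds.$$
Condition on $H_t$. The increment of $M$ vanishes, and the terminal term has $L^1$ norm at most $e^{-\beta T}\mathsf e(\hat J)$.

Since $a_s=a_{\lfloor s\rfloor}$, we may replace $\hat q_s(a_s)$ by $\hat q_{\lfloor s\rfloor}(a_{\lfloor s\rfloor})$ with vanishing $L^1$ error. Indeed, the error before $T'$ tends to zero by (R2), and the error after $T'$ is at most $C(T-T')$ by (R1). Finally,
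$$\mathbb E[\hat q_{t_j}(a_{t_j})\mid H_{t_j}]+\gamma S(\nu_{t_j})=-D_{t_j}.\qquad∎$$

**Theorem 3.5.** *Let Assumption 2.1 hold. Let $\pi$ be admissible, and let $(\hat J,\hat q)$ be a regular pair with*
$$\int_{\mathcal A}\big[\hat q_t(a)+\gamma l_p(\pi_t(a))\big]\pi_t(a)\,da=0,\qquad t<T.\tag{3.2}$$
*The following are equivalent.*

*(i) $\hat J$ and $\hat q$ are the value function and the q-function of $\pi$.*

*(ii) (M) and (T) hold in every experiment.*

*(iii) For one positive admissible policy, (M) and (T) hold on every grid.*

*Moreover, suppose that $\pi_t=\Pi_p(\hat q_t)$ and that (M) holds on every grid for one positive admissible policy. Then*
$$|V-\mathbb E\hat J_0|\le\mathsf e(\hat J),\qquad \liminf_{\mathrm{mesh}\to0}\mathbb E^\pi\mathcal R_0\ge V-2\,\mathsf e(\hat J).\tag{3.3}$$
*If (iii) holds as well, then $\pi$ is optimal after every history: along every refining sequence at any $t$,*
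$$\mathbb E\big(\mathbb E[\mathcal R_t\mid H_t]-\hat J_t\big)^+\to0.\tag{3.4}$$

*Proof.* A Gaussian density restricted to $\mathcal A$ and normalized is a positive admissible policy. Hence (ii) implies (iii), and Proposition 3.3 gives the converse.

Fix an experiment and $t<T$, and form $Q_{t,\delta}$ from $\hat J$. For small $\delta$ the action is constant on $[t,t+\delta]$. By (R2),
$$\mathbb E[M_{t+\delta}-M_t\mid\mathcal G_t]=e^{-\beta t}\big(Q_{t,\delta}-\hat J_t-\delta\,\hat q_t(a_t)\big)+o(\delta)\quad\text{in }L^1.\tag{3.5}$$

Assume (ii). Then $\mathsf e(\hat J)=0$, and $D=0$ under $\pi$ by (3.2). So (3.1) shows that $\hat J$ is the value function of $\pi$, and (3.5) shows that $\hat q$ is its q-function.

Assume (i). Definition 3.1 at $t=T$ gives (T). For $F\in\mathcal G_s$, the function $t\mapsto\mathbb E[\mathbf 1_F(M_t-M_s)]$ is continuous on $[s,T]$ by (R1). Its right derivative vanishes on $[s,T)$ by (3.5). It is therefore zero, which proves (M).

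For the last part, Proposition 3.3 gives (M) in every experiment. By Lemma 2.3 and (3.2), $D\ge0$ for every policy, with equality for $\pi$. Thus (3.1) gives $\limsup\mathbb E\mathcal R_0\le\mathbb E\hat J_0+\mathsf e(\hat J)$ for every refining sequence, and $\liminf\mathbb E^\pi\mathcal R_0\ge\mathbb E\hat J_0-\mathsf e(\hat J)$. This proves (3.3). When $\mathsf e(\hat J)=0$, (3.1) also gives (3.4). ∎

We call a regular pair *greedy* if $\pi=\Pi_p(\hat q)$ is admissible and (3.2) holds.

**Remark 3.6.** Take $\varphi(i)=i$. Suppose that the value function of [1] is a classical solution of its evaluation equation, and that it and its derivatives have polynomial growth. Itô's formula then gives (ii), so Definition 3.1 agrees with [1]. Applying Theorem 3.5 from each initial triple recovers [1, Theorem 3.5] in grid-sampled form, for candidates of polynomial growth and with full support understood as positive density. The target policy need not be positive.

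## 4. Existence of the Optimal q-function under Tsallis Entropy

We now construct greedy pairs to which Theorem 3.5 applies. The true filter is used in this construction, but it is not needed to state (M) or (T).

### 4.1. The filtered system

**Assumption 4.1.** The set $\mathcal A$ is compact. The regime is $\alpha=(\iota,\eta)$, where $\iota$ and $\eta$ are independent chains on $\mathcal K$ and $\{1,\dots,L\}$, with generators $Q^o$ and $Q^h$. We have $\varphi(\alpha)=\iota$. The volatility does not depend on $\eta$, and
$$b(t,x,k,i,a)=b_0(t,x,k,a)+\sigma(t,x,k,a)\,c_i(t,x,k,a).$$
Here $b_0$ satisfies the conditions imposed on $b$. Each $c_i$ is bounded, continuous and uniformly Lipschitz in $x$. The signal $Y_t=W_t+\int_0^tc_{\eta_s}\,ds$ is observed; formally, it is appended to $X$.

The case $L=1$, $c_1=0$ is the model of [1] with compact actions. The case $|\mathcal K|=1$ is a wholly hidden regime.

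Condition on $\iota$, $B$ and the sampling variables. Since $dX=b_0\,dt+\sigma\,dY$, both $X$ and $a$ become nonanticipative functionals of $Y$. The filtering theorem for finite chains [18, Theorem 9.1] then shows that $m^i_t=\mathbb P(\eta_t=i\mid\mathcal G_t)$ satisfies
$$dm^i=(mQ^h)^i\,dt+m^i(c_i-\bar c)\cdot dI,\qquad \bar c=\sum_im^ic_i,\qquad dI=dY-\bar c\,dt.\tag{4.1}$$
The innovation $I$ is a Brownian motion independent of the variables conditioned on.

Solutions of Lipschitz stochastic equations can be written as nonanticipative Borel functions of their input paths, independently of the law [19]. Hence $m$, $I$ and the memory used below are functionals.

Eliminate $m^L$. Then $\Xi=(X,m)$ solves an equation
$$d\Xi=\mu(t,\Xi,\iota,a)\,dt+\Sigma(t,\Xi,\iota,a)\,dI.\tag{4.2}$$
Let $\bar r$ and $\bar h$ be the averages of $r$ and $h$ over the hidden index with weights $m^i$. They represent $\mathbb E[r_s\mid\mathcal G_s]$ and $\mathbb E[h_T\mid H_T]$. Extend all coefficients outside the simplex by a smooth cutoff in $m$.

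Given $\mathcal G_s$, the process $(\Xi,\iota)$ evolves until the next grid point as the Markov process with constant action $a_s$. It is therefore enough to verify (M) for constant actions.

### 4.2. The exploratory HJB equation

In this subsection, (4.2) is any time-homogeneous system on $\mathbb R^N\times\mathcal K$. Its HJB equation is
$$u_t-\beta u+Q^ou+\Phi\Big(a\mapsto\mu\cdot Du+\tfrac12\Sigma\Sigma^\top\!:D^2u+\bar r\Big)=0,\qquad u(T,\cdot)=\bar h.\tag{4.3}$$
A function is *semiconvex* in $z$ if adding $\Lambda|z|^2/2$ makes it convex in $z$, for a constant $\Lambda$.

**Lemma 4.2.** *Suppose that $\mu,\Sigma,\bar r,\bar h$ are continuous and bounded, with bounded first and second derivatives in $z$. Then (4.3) has a bounded Lipschitz viscosity solution that is semiconvex in $z$.*

*Proof.* For $\delta=T/n$, define
$$\mathsf Tf(z,k)=\delta\,\Phi\Big(a\mapsto\bar r(z,k,a)+\delta^{-1}e^{-\beta\delta}\,\mathbb Ef(\Xi^{z,k,a}_\delta,\iota_\delta)\Big).$$
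Set $u_n(T-j\delta,\cdot)=\mathsf T^j\bar h$, and interpolate linearly in time. The operator $\mathsf T$ is monotone and nonexpansive, and Itô's formula gives $|\mathsf T\bar h-\bar h|\le C\delta$. Hence the $u_n$ are uniformly bounded and uniformly Lipschitz in $t$.

By backward induction, $\mathsf T^j\bar h$ is the supremum of the $j$-step payoff over densities adapted to $I$, $\iota$ and the earlier sampling variables. For a fixed choice of these densities, neither the actions nor the entropy depend on $z$. The Burkholder and Gronwall inequalities give
$$\mathbb E|\Xi_s^{z+y}-\Xi_s^z|^4+\mathbb E|\Xi_s^{z+y}+\Xi_s^{z-y}-2\Xi_s^z|^2\le C|y|^4.$$
Thus each payoff is Lipschitz and semiconvex in $z$, with uniform constants, and so is $u_n$.

A subsequence of $(u_n)$ converges locally uniformly. The scheme is monotone. It is consistent with (4.3) by Itô's formula and the Lipschitz property of $\Phi$. The limit is therefore a viscosity solution, by the argument of [20]; this step needs no comparison principle. ∎

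For the next lemma, let $E$ be a Euclidean space. Put $\mathcal C_r=[0,r^2)\times\{\xi\in E:|\xi|<r\}$ and $\rho=\sqrt s+|\xi|$. A *polynomial* means a function
$$P(s,\xi)=P(0)+\tau s+g\cdot\xi+\tfrac12A\xi\cdot\xi.$$
We use two standard estimates for viscosity solutions [15, 21], written with time reversed.

- **Krylov–Safonov.** Let $\mathcal M^\pm$ be the Pucci operators with fixed ellipticity constants. Suppose that $|f|\le1$, $f_s+\mathcal M^+(D^2f)+|Df|\ge-1$ and $f_s+\mathcal M^-(D^2f)-|Df|\le1$ in $\mathcal C_1$. Then $f$ has a universal Hölder bound on $\mathcal C_{1/2}$.
- **Evans–Krylov.** Let $G_0$ be convex and uniformly elliptic, with $G_0(0)=0$. Suppose that $|f|\le1$ and $f_s+G_0(D^2f)=0$ in $\mathcal C_{1/2}$. Then some polynomial $P$ solves the same equation, has coefficients bounded by $C_0$, and satisfies $|f-P|\le C_0\rho^{2+2\theta}$. Here $C_0$ and $\theta\in(0,\frac12)$ depend only on the dimension and the ellipticity constants.

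**Lemma 4.3.** *Let $G(A,g)$ be convex in $A$ and $C_*$-Lipschitz, with $|G(0,0)|\le C_*$. Assume that $G(A+A',g)-G(A,g)\ge\lambda\operatorname{tr}A'$ for $A'\ge0$, where $\lambda>0$. Let $U$ be continuous on $\mathcal C_{r_*}$, with $|U|\le C_*$ and*
$$|U_s+G(D^2U,DU)|\le C_*\rho\,(1+|D^2U|)\tag{4.4}$$
*in the viscosity sense. Then there is a polynomial $P$, with coefficients bounded by $C$, such that*
$$\tau+G(A,g)=0,\qquad |U-P|\le C\rho^{2+\theta}\quad\text{on }\mathcal C_{r_*}.$$
*The constants $C$ and $\theta$ depend only on $\dim E,\lambda,C_*,r_*$.*

*Proof.* Choose $\omega<1/4$ with $C_0(2\omega)^{2+2\theta}\le\omega^{2+\theta}/4$.

*Step 1.* We claim that some $\varepsilon_0>0$ has the following property. Let $G_0$ be convex, with the ellipticity and Lipschitz constants of $G$, and let $G_0(0)=0$. If $|f|\le1$ and
$$|f_s+G_0(D^2f)|\le\varepsilon_0(1+|Df|+|D^2f|)\quad\text{in }\mathcal C_1,$$
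then some polynomial $P$ with coefficients at most $2C_0$ satisfies $P_s+G_0(D^2P)=0$ and $|f-P|\le\omega^{2+\theta}/2$ on $\mathcal C_\omega$.

Otherwise, take counterexamples $(f_n,G_n)$ with $\varepsilon_0\to0$. The term $\varepsilon_0|D^2f|$ can be absorbed into the Pucci operators. By Krylov–Safonov, a subsequence of $f_n$ converges uniformly on $\mathcal C_{1/2}$, and we may assume that $G_n$ converges locally uniformly. The limit of $f_n$ solves the limiting homogeneous equation. Its Evans–Krylov polynomial, after an $o(1)$ change in the coefficient of $s$, works for large $n$. This is a contradiction.

*Step 2.* Let $r_j=r_0\omega^j$, with $r_0\le\min(1,r_*)$ to be chosen, and put $N_0=\max(1,2C_*r_0^{-2-\theta})$. We construct polynomials $P_j$ such that
$$\tau_j+G(A_j,g_j)=0,\qquad |U-P_j|\le N_0r_j^{2+\theta}\ \text{on }\mathcal C_{r_j},\qquad |A_j|\le2C_0N_0\sum_{l<j}r_l^\theta.$$
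Start with $P_0=-G(0,0)s$. Given $P_j$, set
$$f(s,\xi)=\frac{(U-P_j)(r_j^2s,r_j\xi)}{N_0r_j^{2+\theta}},\qquad G_0(A)=\frac{G(A_j+N_0r_j^\theta A,g_j)-G(A_j,g_j)}{N_0r_j^\theta}.$$
By (4.4) and the Lipschitz property in $g$,
$$N_0r_j^\theta\,|f_s+G_0(D^2f)|\le2C_*r_j\big(1+|A_j|+N_0r_j^\theta|D^2f|\big)+C_*r_j\big(|A_j|+N_0r_j^\theta|Df|\big).$$
Hence $|f_s+G_0(D^2f)|\le Cr_0^{1-\theta}(1+|Df|+|D^2f|)$, with $C$ independent of $r_0$. For small $r_0$, Step 1 gives a polynomial $P$.

Add $N_0r_j^{2+\theta}P(s/r_j^2,\xi/r_j)$ to $P_j$. The gradient coefficient changes by at most $2C_0N_0r_j^{1+\theta}$. A change of at most $2C_*C_0N_0r_j^{1+\theta}$ in the coefficient of $s$ therefore restores $\tau_{j+1}+G(A_{j+1},g_{j+1})=0$. If $4C_*C_0r_0\le\omega^\theta$, this correction is at most $N_0r_{j+1}^{2+\theta}/2$ on $\mathcal C_{r_{j+1}}$. The induction is complete.

The increments of $P_j(0)$, $g_j$ and $(\tau_j,A_j)$ are of orders $r_j^{2+\theta}$, $r_j^{1+\theta}$ and $r_j^\theta$. Summing them gives the required polynomial. ∎

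We now construct the q-function. The value function needs second-order regularity only along a subspace that contains the noise and the controlled part of the drift.

**Proposition 4.4.** *Let $\mu=v(z,k)+w(z,k,a)$, where $v$ is locally Lipschitz. Let $w,\Sigma,\bar r$ be bounded, continuous and uniformly Lipschitz in $z$, and suppose that (4.2) does not explode under constant actions. For each $k$, suppose that $w$ and the columns of $\Sigma$ lie in a nonzero subspace $E_k$ with*
$$\lim_{\varepsilon\downarrow0}\ \sup_{z}\ \sup_{e\in E_k,\,|e|=1}\operatorname{Leb}\{a\in\mathcal A:|\Sigma(z,k,a)^\top e|\le\varepsilon\}=0.\tag{4.5}$$
*Let $u$ be a bounded Lipschitz viscosity solution of (4.3), semiconvex in $z$, such that*
$$\sup_{t,z,k}\ \limsup_{s\downarrow0}\ s^{-1}\big|u(t+s,z+sv(z,k),k)-u(t,z,k)\big|<\infty.\tag{4.6}$$
*Then there is a bounded continuous function $q$ on $[0,T)\times\mathbb R^N\times\mathcal K\times\mathcal A$ with $\Phi(q(t,z,k,\cdot))=0$. For every constant action $a$ and every starting point $(t_0,z_0,k)$, the process*
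$$e^{-\beta t}u(t,\Xi_t,\iota_t)+\int_{t_0}^te^{-\beta s}(\bar r-q)(s,\Xi_s,\iota_s,a)\,ds\tag{4.7}$$
*is a martingale on $[t_0,T]$.*

*Proof.* Let $\Lambda$ bound the Lipschitz and semiconvexity constants of $u$. Fix $k$, and let $(t_0,z_0)$ range over a compact subset of $[0,T)\times\mathbb R^N$. A subscript $0$ denotes evaluation at $(t_0,z_0,k)$. Constants may depend on the compact set unless they are called global.

*Step 1: restriction to a moving slice.* For $\xi\in E_k$, set $U(s,\xi)=u(t_0+s,z_0+sv_0+\xi,k)$, and define
$$F(A,g)=(Q^ou-\beta u)_0+\Phi\big(w_0\cdot g+\tfrac12\Sigma_0\Sigma_0^\top\!:A+\bar r_0\big).$$
We claim that $U$ satisfies (4.4) with $G=F$.

Suppose that $U-\phi$ has a strict local maximum at an interior point $(s,\xi)$. With $\zeta\in E_k^\perp$, the function
$$u(t_0+s',z_0+s'v_0+\xi'+\zeta,k)-\phi(s',\xi')-n|\zeta|^2$$
has local maxima converging to $(s,\xi,0)$. At these points, $|(D\phi,2n\zeta)|\le\Lambda$.

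Apply (4.3) there. Since $w$ and the columns of $\Sigma$ lie in $E_k$, the penalty appears only in $(v-v_0)\cdot(D\phi+2n\zeta)$. As $n\to\infty$, this term is bounded by $C\rho$. Freezing the other coefficients costs at most $C\rho(1+|D^2\phi|)$. Therefore
$$\phi_s+F(D^2\phi,D\phi)\ge-C\rho(1+|D^2\phi|).$$
Local minima are treated in the same way.

*Step 2: uniform ellipticity.* For $K\ge1/|\mathcal A|$, define $F_K$ by restricting the maximum in $\Phi$ to densities bounded by $K$. Choose $\varepsilon$ so that the measure in (4.5) is at most $1/(2K)$. Every such density $\nu$ then satisfies $\int|\Sigma_0^\top e|^2\nu\,da\ge\varepsilon^2/2$ for unit $e\in E_k$. Thus $F_K$ is convex and uniformly elliptic on $E_k$.

Testing with the uniform density gives
$$F_K(A,g)\ge\lambda_1|A|-C_1\qquad\text{if }A\ge-\Lambda\,\mathrm{Id},\ |g|\le\Lambda,\tag{4.8}$$
where $\lambda_1>0$ and $C_1$ are global and independent of $K$. Let $C_2$ bound $\Lambda(1+|v_0|)$ on the compact set, and put $A_*=(C_1+C_2)/\lambda_1$. By Lemma 2.3, we can choose $K$ so that $F_K=F$ whenever $|A|\le A_*$ and $|g|\le\Lambda$.

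Then (4.4) also holds with $G=F_K$. At minima of $U-\phi$, this follows from $F_K\le F$. At maxima we have $D^2\phi\ge-\Lambda\,\mathrm{Id}$, $|D\phi|\le\Lambda$ and $|\phi_s|\le C_2$. If $|D^2\phi|\le A_*$, the two operators agree. Otherwise, (4.8) gives $\phi_s+F_K\ge0$.

Lemma 4.3 now provides a polynomial $P$ with $\tau+F_K(A,g)=0$. Its coefficients inherit the bounds $A\ge-\Lambda\,\mathrm{Id}$, $|g|\le\Lambda$ and $|\tau|\le C_2$. By (4.8), $|A|\le A_*$, so $\tau+F(A,g)=0$. Define
$$q(t_0,z_0,k,a)=\tau+(Q^ou-\beta u)_0+w_0(a)\cdot g+\tfrac12\Sigma_0\Sigma_0^\top(a):A+\bar r_0(a).$$
Then $\Phi(q)=0$. By (4.6), $\tau$ is globally bounded. By (4.8), so is $A$, and hence so is $q$.

*Step 3: the derivative of the Q-function.* First freeze the regime at $k$, and measure time from $t_0$. Then
$$\Xi_\delta=z_0+\delta v_0+\xi_\delta+\int_0^\delta(v-v_0)\,ds,\qquad \xi_\delta=\int_0^\delta w\,ds+\int_0^\delta\Sigma\,dI\in E_k.$$
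The process leaves the unit ball around $z_0$ before time $\delta$ with probability $O(\delta^2)$. Off that event, the integral of $v-v_0$ has $L^1$ norm $O(\delta^{3/2})$. Also $\mathbb E|\xi_\delta|^j=O(\delta^{j/2})$, and
$$\mathbb E\xi_\delta=\delta w_0+O(\delta^{3/2}),\qquad \mathbb E\xi_\delta\xi_\delta^\top=\delta\Sigma_0\Sigma_0^\top+O(\delta^{3/2}).$$
Since $U$ is bounded, the estimate $|U-P|\le C\rho^{2+\theta}$ extends to all $\xi\in E_k$. Since $u$ is Lipschitz, we obtain
$$\mathbb Eu(t_0+\delta,\Xi_\delta,k)=\mathbb EP(\delta,\xi_\delta)+O(\delta^{1+\theta/2}).$$
Restoring the jumps of $\iota$ adds $\delta(Q^ou)_0+o(\delta)$. Consequently,
$$\frac1\delta\Big(\mathbb E\Big[\int_0^\delta e^{-\beta s}\bar r\,ds+e^{-\beta\delta}u(t_0+\delta,\Xi_\delta,\iota_\delta)\Big]-u_0\Big)\longrightarrow q(t_0,z_0,k,a),\tag{4.9}$$
locally uniformly. The left side is continuous in $(t_0,z_0,a)$, so $q$ is continuous.

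*Step 4: the martingale property.* Partition $[s,t]\subset[t_0,T)$ into steps of length $\delta$. Stop at the first partition point at which $\Xi$ lies outside a fixed compact set. By (4.9), each increment of (4.7) before stopping has conditional mean $o(\delta)$, uniformly. The process (4.7) is bounded, so stopping causes an error of at most a constant times the exit probability. Let $\delta\to0$, and then enlarge the compact set. The case $t=T$ follows by bounded convergence. ∎

### 4.3. The existence theorem

Exact existence uses the log-odds $\ell_i=\log(m^i/m^L)$, $i<L$. By (4.1) and Itô's formula,
$$d(X,\ell)=\big[\kappa+(0,\vartheta(\ell))\big]dt+\Gamma\,dY,\tag{4.10}$$
where
$$\Gamma=\begin{pmatrix}\sigma\\ \big((c_i-c_L)^\top\big)_{i<L}\end{pmatrix},\qquad \kappa=\begin{pmatrix}b_0\\ \frac12\big(|c_L|^2-|c_i|^2\big)_{i<L}\end{pmatrix},\qquad \vartheta_i=\frac{(mQ^h)^i}{m^i}-\frac{(mQ^h)^L}{m^L}.$$

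**Assumption 4.5.** The functions $b_0,\sigma,c_i,r,h$ do not depend on $t$. They are bounded, with bounded first and second derivatives in $x$. Every hidden state has positive initial probability. For each $k$ there is a nonzero subspace $E_k$ such that:

(a) $E_k$ contains the columns of $\Gamma(x,k,a)$ and all differences $\kappa(x,k,a)-\kappa(x,k,a')$;

(b) condition (4.5) holds with $\Gamma$ in place of $\Sigma$.

The subspace $E_k$ may be proper, and the noise of each single action may be degenerate within it.

**Theorem 4.6.** *Let Assumptions 2.1 and 4.1 hold, and let $p\ge1$.*

*(i) For every $\varepsilon>0$, there is a greedy regular pair that satisfies (M) in every experiment and has $\mathsf e(\hat J)\le\varepsilon$. It depends on the history through a finite-dimensional memory. For any sequence of greedy regular pairs satisfying (M) with terminal errors tending to zero, $\mathbb E\hat J_0\to V$ and the policies are asymptotically optimal.*

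*(ii) Suppose that Assumption 4.5 also holds. Then there are bounded continuous functions $u$ and $q$ such that*
$$J_t^*=u(t,X_t,\ell_t,\iota_t),\qquad q_t^*(a)=q(t,X_t,\ell_t,\iota_t,a)$$
*form a greedy regular pair satisfying (M) and (T). A greedy regular pair, built from any memory, satisfies Theorem 3.5(iii) if and only if $\hat J_t=J_t^*$ and $\hat q_t(a_t)=q_t^*(a_t)$ almost surely, at every time and in every experiment.*

*Proof.* (i) Append time to $\Xi$, extending the data constantly in time outside $[0,T]$. By truncation and mollification, choose data $\mu^n,\Sigma^n,\bar r^n,\bar h^n$ as in Lemma 4.2 that converge locally uniformly to $\mu,\Sigma,\bar r,\bar h$. We may keep the linear and polynomial growth bounds uniform in $n$.

Using the first $N=\dim\Xi$ components of $B$, define
$$dZ=\mu^n(Z,\iota,a)\,dt+\Sigma^n(Z,\iota,a)\,dI+n^{-1}dB,\qquad Z_0=\Xi_0.$$
The added noise affects only the agent's memory. Lemma 4.2 and Proposition 4.4 apply to this system, with $v=0$ and $E_k=\mathbb R^N$, and yield functions $u^n,q^n$. Set
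$$\hat J_t=u^n(t,Z_t,\iota_t)+\int_0^te^{\beta(t-s)}\big[\bar r^n(Z_s,\iota_s,a_s)-\bar r(\Xi_s,\iota_s,a_s)\big]ds,\qquad \hat q_t(a)=q^n(t,Z_t,\iota_t,a).$$
This pair is regular. It is greedy by Lemma 2.3, because $q^n$ is bounded and $\Phi(q^n)=0$. It satisfies (M) by (4.7) and $\mathbb E[r_s\mid\mathcal G_s]=\bar r$. Its terminal error is at most
$$\sup\mathbb E\Big[|\bar h^n(Z_T,\iota_T)-\bar h(\Xi_T,\iota_T)|+e^{\beta T}\int_0^T|\bar r^n(Z_s,\iota_s,a_s)-\bar r(\Xi_s,\iota_s,a_s)|\,ds\Big].\tag{4.11}$$

All moments of $\sup|Z|$ and $\sup|\Xi|$ are bounded, uniformly in $n$ and in the experiment. Stop when either process leaves a large ball. On that ball, $\mu$ and $\Sigma$ are Lipschitz in $(x,m)$ and uniformly continuous in time. The time coordinate of $Z$ converges to $t$, since its drift tends to $1$ and its volatility to $0$. Gronwall's inequality then gives convergence of the other coordinates.

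Enlarging the ball shows that $\sup_t|Z_t-\Xi_t|\to0$ in probability, uniformly over experiments. By uniform integrability, (4.11) tends to zero. The last assertion of (i) follows from (3.3).

(ii) Apply Lemma 4.2 to $\Xi=(X,m)$, and compose the solution with $\chi:(x,\ell)\mapsto(x,m)$. The first and second derivatives of $\chi$ are bounded. Hence the composition $u$ is bounded, Lipschitz and semiconvex in $(x,\ell)$. It solves the HJB equation of (4.10) in the viscosity sense.

Fix $a^\circ\in\mathcal A$, and write the drift of (4.10), relative to $I$, as $v+w$ with
$$v=\kappa(\cdot,a^\circ)+(0,\vartheta),\qquad w=\kappa-\kappa(\cdot,a^\circ)+\Gamma\bar c.$$
Then $w$ is bounded, Lipschitz in $(x,\ell)$, and takes values in $E_k$. Although $\vartheta$ may be unbounded, $D\chi$ maps $(0,\vartheta)$ to $(0,mQ^h)$. Thus $D\chi\,v$ is bounded, which gives (4.6).

By (4.1), the drift of $\log m^i$ is bounded below and its volatility is bounded. So $\sup_t|\ell_t|$ has bounded moments, uniformly over experiments, and there is no explosion under constant actions.

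Proposition 4.4 now provides $q$. The pair $(J^*,q^*)$ is regular and greedy, satisfies (M) by (4.7), and satisfies (T) because $u(T,\cdot)=\bar h$.

Let another greedy regular pair satisfy Theorem 3.5(iii). Each of the two value functions is attained by its own policy, and by (3.4) each dominates the other. They therefore coincide, and Definition 3.1 identifies the q-functions. The converse is immediate. ∎

## 5. Applications and Examples

### 5.1. Portfolio selection and active observation

Assume the boundedness, smoothness and initial-law conditions of Assumption 4.5. Let $\mathcal A$ be a convex body, and let $\sigma$ and $c_i$ be independent of $x$ and real analytic in $a$ near $\mathcal A$. Take $E_k$ to be the span of all columns of $\Gamma(k,a)$, $a\in\mathcal A$, assumed nonzero.

Then (b) is automatic. If it failed, compactness would give a unit vector $e\in E_k$ with $\Gamma^\top e=0$ on a set of positive measure. Analyticity would force $\Gamma^\top e\equiv0$, which contradicts $e\in E_k$. Condition (a) holds in the following two cases.

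**The case of passive observation.** If $b_0$ and $c_i$ do not depend on $a$, then neither does $\kappa$. For example, consider discounted wealth
$$dX_t=\sigma_{\iota_t}a_t\,dY_t,\qquad dY_t=\varrho(\iota_t,\eta_t)\,dt+dW_t,$$
where $\sigma_k>0$ and $\varrho$ is the Sharpe ratio. Let positions lie in a compact interval, and let $r=0$ and $h\in C_b^2$. The filtered state has dimension $L$, while $\dim E_k\le2$.

Theorem 4.6(ii) gives a continuous optimal q-function for every $L$ and every $p\ge1$, without concavity of $h$. Any greedy regular pair that passes the test of Theorem 3.5(iii) reproduces it, whatever memory the pair uses.

**The case of active observation.** Here the action may affect what is learned about the regime. If the rows of $\Gamma(k,\cdot)$ are linearly independent as functions of $a$, then $E_k$ is the whole space, and (a) holds for every $b_0$. This can occur with a one-dimensional signal and arbitrarily many hidden regimes.

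### 5.2. Failure of exact existence

Let $T=1$, $\beta=0$, $r=0$ and $\mathcal A=[-1,1]$. Consider two models, both with $X_0=0$.

- **Model I.** $dX=a\,dt$, there is one regime, and $h\in C_b^2$ equals $K\cosh x$ on $[-1,1]$.
- **Model II.** $dX=(a+\eta)\,dt+dW$, where $\eta=\pm1$ is hidden, equiprobable and constant in time, and $h(x,\eta)=Ke^{1/2-\eta x}$.

Model I satisfies Assumptions 2.1 and 4.1, and all of Assumption 4.5 except the subspace condition. Model II has nondegenerate, uncontrolled volatility. Its terminal reward grows exponentially, but $h_T\le Ce^{|W_1|}$. Since Section 3 uses the growth of $h$ only for integrability, its results still apply.

**Proposition 5.1.** *For large $K$, neither model has a greedy regular pair satisfying (M) and (T) in every experiment.*

*Proof.* Put $A_1=\int_0^1a_s\,ds$. In both models,
$$\mathbb Eh_T=K\,\mathbb E^0\cosh A_1.\tag{5.1}$$
In Model I, take $\mathbb P^0=\mathbb P$. In Model II, the signal $Y_t=W_t+\eta t$ is observed and is unaffected by the actions. Define $\mathbb P^0$ by $d\mathbb P/d\mathbb P^0=e^{\eta Y_1-1/2}$. Under $\mathbb P^0$, the signal and the actions are independent of $\eta$, which gives (5.1).

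Let $\nu^+,\nu^-,\nu^0$ be the uniform densities on $[0,1]$, $[-1,0]$ and $[-1,1]$. Fix $\delta\le1/2$. Let $v^j(\delta)$ be the supremum of $\limsup\mathbb E\mathcal R_\delta$ over refining sequences at $0$ that have $\delta$ as a grid point and use $\nu^j$ before $\delta$.

Suppose that a pair as in the statement exists. By Proposition 3.4, (M) and (R2),
$$v^j(\delta)=\hat J_0+\delta\int\hat q_0(a)\nu^j(a)\,da+o(\delta).$$
Since $\nu^0=(\nu^++\nu^-)/2$, it follows that
$$v^+(\delta)+v^-(\delta)-2v^0(\delta)=o(\delta).\tag{5.2}$$

Take an experiment that uses $\nu^0$ before $\delta$. Replace each action $a$ before $\delta$ by $(a+1)/2$. After $\delta$, reverse the sign of an action whenever its conditional mean $\bar a_{t_j}$ is negative. The original history can be recovered recursively from the new one. We therefore obtain an experiment that uses $\nu^+$ before $\delta$ and has the same entropy afterwards.

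Let $\Theta=\int_\delta^1|\bar a_{\lfloor s\rfloor}|\,ds$. The sampling errors are sums of martingale differences, with variance at most the mesh. Up to errors vanishing in $L^2(\mathbb P^0)$, we have $|A_1|\le\Theta$, and the new integrated action is $\Theta+\delta/2$. Moreover,
$$\cosh(\Theta+\delta/2)\ge\cosh\Theta+\tfrac\delta2(\cosh\Theta-1).$$
By (5.1), the expected payoff increases by at least $\frac\delta2(\mathbb Eh_T-K)-o(1)$. Since $S(\nu)\le S(\nu^0)$ for every density, and $S(\nu^0)\ge0$, we obtain
$$v^+(\delta)\ge v^0(\delta)+\tfrac\delta2\big(v^0(\delta)-\gamma S(\nu^0)-K\big).$$

Using $\nu^+$ after $\delta$ gives $v^0(\delta)\ge K\cosh\frac14$, because $S(\nu^+)=0$. Choose $K$ with $K(\cosh\frac14-1)\ge2+\gamma S(\nu^0)$. Then $v^+(\delta)\ge v^0(\delta)+\delta$. The same argument with the signs reversed gives $v^-(\delta)\ge v^0(\delta)+\delta$. These inequalities contradict (5.2). ∎

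Model I shows that Theorem 4.6(i) cannot be improved to $\varepsilon=0$. Model II shows that a nondegenerate state does not prevent the failure. There $\Gamma=(1,2)^\top$ and $\kappa=(a,0)^\top$, so the action moves the filtered state in a direction that carries no noise.

## 6. Conclusion

The martingale characterization of the q-function under Tsallis entropy does not require the regime to be observed or the filter to be known. It identifies the value function and the q-function within a class of history functionals, and it certifies optimality against all history-dependent policies. Under Assumption 4.1, such certificates exist to every accuracy. Under Assumption 4.5, an exact certificate exists and is unique.

The characterization allows unbounded actions and volatility that depends on the hidden regime. The existence theorem does not cover these two cases, and convergence of a particular learning algorithm is not addressed.
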